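\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\mp}{\mathrm{mp}}
\DeclareMathOperator{\summ}{sum}
\DeclareMathOperator{\En}{En}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\kw}[1]{\mathsf{#1}}

\title{Positional but not computable:\\ mean-payoff games on pushdown graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whenever the minimizer can force a negative limsup mean payoff, she can do so positionally, even on an infinite graph. We determine what it takes to compute such a strategy on a pushdown graph. For every $\varepsilon>0$, we give a pushdown game with weights $\pm1$ in which a positional strategy keeps the mean payoff below $-1+\varepsilon$, while no computable strategy keeps it below $1-\varepsilon$. An oracle computes a winning strategy in every pushdown game won by the minimizer if and only if it has PA degree. The maximizer, when he wins, needs no oracle. We also show that the values of these games are exactly the reals that are limsups of computable sequences of rationals.
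\end{abstract}

\subparagraph*{Context}
In a mean-payoff game, Eve and Adam build an infinite path with weights $w_0w_1\dots$, and Eve seeks to minimize
\[
  \mp(w_0w_1\dots)=\limsup_n \frac1n\sum_{i<n}w_i .
\]
On finite graphs, positional strategies are optimal~\cite{EM79}. Ohlmann~\cite{Ohl23} (see also~\cite{OS24}) proved that for the objective
\[
  W=\{w\in\Z^\omega \mid \mp(w)<0\},
\]
Eve wins positionally whenever she wins, on any graph whatsoever.

Positional strategies are sought because they make simple controllers. On an infinite graph, however, a positional strategy is an infinite object, and one would like a program that implements it. Over arbitrary computable graphs this is hopeless already for safety objectives~\cite{Rab57}. The natural test case is that of pushdown graphs, which model recursive programs. There, parity games are won by strategies that automata can implement~\cite{Wal01,KV00}.

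Chatterjee and Velner~\cite{CV17} showed that the winner of a mean-payoff pushdown game is undecidable, and the same is true of energy games~\cite{AAH14}. This prevents us from finding a controller automatically, but it does not say whether one exists. Neither do the usual encodings of machines into games, in which a mistake is punished by a bounded penalty after a long delay: averages do not see such penalties.

\subparagraph*{Result}
We show that Eve's positional strategies cannot be implemented in general, even approximately and even with unlimited memory. Recall that an oracle has \emph{PA degree} if it computes a complete consistent extension of Peano arithmetic. Such an oracle is never computable.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a pushdown game with weights in $\{-1,1\}$ such that
\begin{itemize}
\item Eve has a positional strategy ensuring $\mp<-1+\varepsilon$, and
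\item every strategy of Eve ensuring $\mp<1-\varepsilon$, positional or not, has PA degree.
\end{itemize}
\end{theorem}

This lower bound is exact, and it only affects Eve.

\begin{theorem}\label{thm:upper}
In every pushdown game, exactly one of the following holds.
\begin{enumerate}
\item For some $m\geq1$, every oracle of PA degree computes a positional strategy of Eve ensuring $\mp\leq-1/m$.
\item Adam has a computable strategy ensuring $\mp\geq0$.
\end{enumerate}
The set of games for which the first case holds is $\Sigma^0_2$ in the arithmetical hierarchy.
\end{theorem}

Hence the oracles that compute a winning strategy in all pushdown games where Eve wins $W$ are exactly those of PA degree. The same tools identify the possible values, in the spirit of the description of entropies of subshifts of finite type by Hochman and Meyerovitch~\cite{HM10}.

\begin{theorem}\label{thm:values}
A real number is the value of a pushdown game if and only if it is the limsup of a computable sequence of rationals. Deciding whether Eve wins $W$ in a pushdown game is $\Sigma^0_2$-complete.
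\end{theorem}

In the game of Theorem~\ref{thm:lower}, Adam names an integer, Eve answers with a bit, and Adam may refute her answer by running a machine. The difficulty is that this run can be far longer than the whole play so far. Both the stake and the integer must survive it, for every threshold between $-1+\varepsilon$ and $1-\varepsilon$. We protect the stake by doubling it at each step, with two nested recursive calls, and we protect the integer by continually correcting its encoding.

Comparing counters through exponentially small quantities is an idea from probabilistic automata~\cite{Fre81,CL89}, where undecidability is also known to resist changes of the probabilities~\cite{FGHO14}. Restoring a signal at each step goes back to von Neumann~\cite{vN56}. The proof of Theorem~\ref{thm:upper} combines the argument of~\cite{Ohl23} with the conditional games of Walukiewicz~\cite{Wal01} and Serre~\cite{Ser03}.

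\subparagraph*{Pushdown games}
A pushdown game has a finite set $Q$ of states, each owned by Eve or Adam, a finite stack alphabet $\Gamma$, and finitely many rules $(q,a)\re w(q',s')$ with $w\in\Z$ and $s'\in\Gamma^*$, at least one for each $(q,a)\in Q\times\Gamma$. Such a rule gives the edges $(q,sa)\re w(q',ss')$ for $s\in\Gamma^*$. Plays start in a configuration $(q_0,\bot)$, and the bottom letter $\bot$ is never removed. A strategy maps finite paths to edges, so it can be computable or serve as an oracle. It \emph{ensures} a property if all plays consistent with it have that property. The \emph{value} of the game is the infimum of the reals $c$ such that Eve can ensure $\mp\leq c$.

For $b\in\{0,1\}$, let $S_b$ be the set of all $i$ such that the $i$-th Turing machine outputs $b$ on input $i$. We use the classical fact that each of the following is equivalent to having PA degree (see~\cite{JS72} and~\cite[Chapter~2]{DH10}):
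\begin{itemize}
\item[(PA1)] computing a map $\chi:\N\to\{0,1\}$ such that $\chi(i)\neq b$ whenever $i\in S_b$;
\item[(PA2)] computing an infinite branch of each infinite computable subtree of $\N^*$ whose entries are bounded by a computable function of the depth.
\end{itemize}

\subparagraph*{Recursive equations}
We describe games by first-order recursion schemes. \emph{Terms} are built from variables and a constant $0$, using binary symbols $\min$ and $\max$, unary symbols $\uparrow$ and $\downarrow$, and function symbols. A \emph{scheme} consists of a closed \emph{start term} and finitely many equations $f(v_1,\dots,v_k)=T_f$, one for each function symbol. It defines a pushdown game whose states are the subterms and whose stack letters, besides $\bot$, are tuples of arguments.
\begin{itemize}
\item From $\min(T,T')$ Eve moves to $T$ or $T'$. From $\max(T,T')$ Adam does.
\item From ${\uparrow}T$ and from ${\downarrow}T$, the play moves to $T$.
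\item From $f(T_1,\dots,T_k)$, it pushes $(T_1,\dots,T_k)$ and moves to $T_f$.
\item From $v_i$, it pops a tuple $(T_1,\dots,T_k)$ and moves to $T_i$.
\item At $0$, the current \emph{round} ends. The stack is popped down to $\bot$ and the play returns to the start term.
\end{itemize}
Moves from ${\downarrow}T$ and from $0$ have weight $-1$, and all other moves have weight $1$. Only configurations reachable from the start term will matter.

Fix a threshold $c\in(-1,1)$ and an integer $N\geq1$, and put
\[
  \rho=\frac{1+c}{1-c},\qquad e=\frac1N .
\]
The \emph{cost} of an edge of weight $w$ is $e(w-c)/(1-c)$, which is either $e$ or $-\rho e$. If the prefixes of a play have costs bounded from above, then $\mp\leq c$. If infinitely many have cost $\geq0$, then $\mp\geq c$.

The \emph{energy} $\En(T,s)\in[0,\infty]$ is the least bound that Eve can impose on the costs of all finite paths from $(T,s)$ within the current round. As in any energy game of finite degree, $\En$ is the least map that vanishes in state $0$ and satisfies elsewhere
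\[
  \En(\gamma)=\operatorname*{opt}_{\gamma\to\gamma'}\big(\mathrm{cost}(\gamma\to\gamma')+\En(\gamma')\big)^+ . \tag{1}
\]
Here opt is $\min$ for Eve and $\max$ for Adam, and $r^+=\max(r,0)$.

To compute energies, we interpret terms by the least monotone maps $\sem T:[0,\infty]^k\to[0,\infty]$ such that
\begin{gather*}
  \sem0=0,\qquad \sem{v_i}=e+v_i,\qquad \sem{{\uparrow}T}=e+\sem T,\qquad \sem{{\downarrow}T}=(\sem T-\rho e)^+,\\
  \sem{\min(T,T')}=e+\min(\sem T,\sem{T'}),\qquad \sem{\max(T,T')}=e+\max(\sem T,\sem{T'}),\\
  \sem{f(T_1,\dots,T_k)}=e+\sem{T_f}(\sem{T_1},\dots,\sem{T_k}).
\end{gather*}
We write $f(\vec v)$ for $\sem{T_f}(\vec v)$ when $\vec v$ is a vector of numbers. Each stack $s$ determines a vector $\vec v(s)$: it is empty for $s=\bot$, and $\vec v(s\,(T_1,\dots,T_k))=(\sem{T_i}(\vec v(s)))_{i\leq k}$.

\begin{lemma}\label{lem:sem}
We have $\En(T,s)=\sem T(\vec v(s))$.
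\end{lemma}

\begin{proof}
The right-hand side satisfies (1), which gives $\leq$. For the converse, let $\xi(\bot)$ be empty and $\xi(s\,(T_1,\dots,T_k))=(\En(T_i,s))_{i\leq k}$. Consider the property that $\sem T(\xi(s))\leq\En(T,s)$ for all $(T,s)$. It holds for the zero maps and passes to suprema. By monotonicity and (1), it is preserved when the defining equations are applied once. So it holds for their least solution. Induction on $|s|$ now gives $\vec v(s)\leq\xi(s)$, and therefore $\sem T(\vec v(s))\leq\En(T,s)$.
\end{proof}

Our games involve no chance, but recursion lets them take averages. Let $L$ be an integer with $\rho L\geq6$, put $p=3/(\rho L)\leq1/2$, and define
\[
  \kw{mix}(v_1,v_2)=\min\big(\max(v_1,v_2),\ \kw{mix}({\downarrow}^Lv_1,v_2)\big).
\]

\begin{lemma}\label{lem:mix}
For reals $a,b\geq0$, we have $0\leq\kw{mix}(a,b)-\big(b+p(a-b)^+\big)\leq6e$.
\end{lemma}

\begin{proof}
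The equation reads $\kw{mix}(a,b)=\min\big(3e+\max(a,b),\ 2e+\kw{mix}((a+e-\rho Le)^+,b+e)\big)$. Unfolding it, and using $b\geq0$ to drop the truncation, we get
\[
  \kw{mix}(a,b)=3e+\min_{n\in\N}\max\big(a-n(\rho L-3)e,\ b+3ne\big).
\]
Over real $n\geq0$, the minimum is $b+p(a-b)^+$, attained at $n=(a-b)^+/(\rho Le)$. Rounding $n$ up adds at most $3e$.
\end{proof}

For $n\in\N$, we abbreviate ${\uparrow}^{nN}T$ by $T+n$ and ${\downarrow}^{nN}T$ by $T\ominus n$. The first adds exactly $n$. The second subtracts $\rho n$ and truncates at $0$. Every other symbol performs its \emph{nominal} operation, which for $\kw{mix}$ is $b+p(a-b)^+$, and then adds a \emph{surcharge} between $0$ and $7e$.

\subparagraph*{Verifiers}
From now on the threshold $c$ ranges over a compact interval $J\subseteq(-1,1)$ with rational endpoints. We fix positive integers $L,K,H,B,M,C$, in this order, such that for all $c\in J$,
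\[
  \rho L\geq6,\quad \rho K\geq5,\quad H\geq5\rho K,\quad B=H+5,\quad \lambda:=(1-p)^M\leq\frac{p^2}{2B},\quad C=M+B .
\]
The numbers $\rho,p,\lambda$ depend on $c$. The games that we build will not.

Take finitely many counters, one of which is called $x$. The \emph{instructions} are $\kw{skip}$, $\kw{reset}\ g$ and $\kw{inc}\ g$, together with the \emph{tests} $g\preceq g'$ and $\kw{large}\ g$, where $g,g'$ are counters. (The second test is only needed for Theorem~\ref{thm:values}.) After a word of instructions, the \emph{time} is the length of the word. The \emph{value} of $g$ is the number of occurrences of $\kw{inc}\ g$ since the last $\kw{reset}\ g$, or since the start if there is none. The \emph{age} of $g$ is the length of the suffix that begins with this reset, and is infinite if there is none.

Consider a test $g\preceq g'$ performed at time $t$, on counters with values $A,A'$ whose larger age is $a$. We call it
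\begin{itemize}
\item \emph{plausible} if $Bp^A>\lambda^{A'}$,
\item \emph{clear} if $p^{A+1}\geq2B\lambda^{A'}$, and
\item \emph{convincing} if it is clear and $t\geq4Ba\,p^{-A-1}$.
\end{itemize}
Since $p\leq1/2$ and $2^{-M}\leq\lambda\leq p^2/(2B)$, we have for all $c\in J$
\[
  1\leq A\leq A'\ \Rightarrow\ \text{clear},\qquad\qquad \text{plausible}\ \Rightarrow\ A\leq C\max(A',1). \tag{2}
\]
A test $\kw{large}\ g$ performed at time $t$ on a value $A$ is \emph{plausible} if $\lambda^At<22B$. It is \emph{convincing} if $\lambda^At\leq1$, the counter $g$ has been reset, and from its last reset onwards any ten consecutive instructions include an $\kw{inc}\ g$.

A \emph{verifier} is a nondeterministic finite automaton over instructions in which every non-accepting state has an outgoing transition. An \emph{execution} is a path to an accepting state, by default from the initial state. It is plausible (or convincing) \emph{after} a word $\omega$ if, when it is appended to $\omega$, all of its own tests are plausible (or convincing).

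\subparagraph*{A game that runs verifiers}
Fix two verifiers $P_0,P_1$, with disjoint sets of states and initial states $n_0,n_1$. We use a tuple $\vec v$ of variables, made of a first variable $y$, a variable $z$, and two variables $u_g,d_g$ for each counter $g$. The idea is that at time $t$, if $g$ has value $A$, then $u_g$ lies about $p^At$ above $y$, and $d_g$ lies about $\lambda^At$ below $y$.

For an instruction $\iota$, the tuple of terms $\iota(\vec v)$ is obtained from $\vec v$ by replacing $y$ with $y+2$, replacing $z$ with $z+B$, and in addition
\begin{itemize}
\item for $\kw{reset}\ g$: replacing $u_g$ with $z$, and $d_g$ with $0$;
\item for $\kw{inc}\ g$: replacing $u_g$ with $\kw{mix}(u_g,y)$, and $d_g$ with $\kw{mix}(y,\kw{mix}(y,\dots\kw{mix}(y,d_g)\dots))$, where $\kw{mix}$ occurs $M$ times.
\end{itemize}
All replacements are simultaneous. The term $\kw{check}_\iota$ is $\kw{mix}(u_g,d_{g'})$ if $\iota$ is $g\preceq g'$, it is $d_g+22B$ if $\iota$ is $\kw{large}\ g$, and it is $y+H$ otherwise. We write $(f'\circ f)(T_1,\dots,T_k)$ for $f'(f(T_1,\dots,T_k),T_2,\dots,T_k)$.

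There is a function symbol $f_n$ for each state $n$ of the verifiers. If $n$ is accepting, then $f_n(\vec v)=\max(y,y+H)$. Otherwise,
\[
  f_n(\vec v)=\max\Big(y,\ \min\Big(y+H,\ \max_{n\re\iota n'}\min\big(\kw{check}_\iota,\ (f_{n'}\circ f_{n'})(\iota(\vec v))\ominus K\big)\Big)\Big).
\]
The remaining equations are
\begin{align*}
  \kw{ask}(\vec v)&=\max\Big(y,\ \max_{\iota\in\{\kw{reset}\,x,\ \kw{inc}\,x\}}\kw{ask}(\iota(\vec v))\ominus K,\ \min_{b\in\{0,1\}}(\kw{ask}\circ f_{n_b})(\kw{skip}(\vec v))\ominus K\Big),\\
  \kw{refund}(v)&=\min\big(v,\ \kw{refund}(v\ominus K)\big),
\end{align*}
and the start term is $\kw{refund}(\kw{ask}(0,\dots,0))$. We choose $N$ last, so large that the surcharges within each right-hand side, and within the start term, add up to at most $1$. This is possible because the number of surcharges does not depend on $N$. Call the resulting game $\mathcal G(P_0,P_1)$.

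While the play is in $\kw{ask}$, Adam writes a word over $\{\kw{reset}\ x,\kw{inc}\ x,\kw{skip}\}$. Each $\kw{skip}$ is a \emph{question}, which Eve answers at once with a bit $b$. Her answer is \emph{refutable} if $P_b$ has a convincing execution after the word written so far, this $\kw{skip}$ included. A finite path is \emph{fresh} if it ends on entering $T_{\kw{ask}}$ for the first time in a round.

\begin{lemma}\label{lem:game}
Let $c\in J$. The following hold in $\mathcal G(P_0,P_1)$.
\begin{enumerate}
\item Suppose that after each long enough word over $\{\kw{reset}\ x,\kw{inc}\ x,\kw{skip}\}$, one of $P_0,P_1$ has no plausible execution. Then Eve can ensure $\mp\leq c$.
\item Suppose that a strategy $\sigma$ ensures $\mp<c$. Then there are $\beta\in\N$ and a fresh path $\pi$ consistent with $\sigma$ such that, whichever word Adam writes after $\pi$, the strategy $\sigma$ gives at most $t/5+\beta$ refutable answers, where $t$ is the length of the word.
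\end{enumerate}
\end{lemma}

\begin{proof}
We first describe the vectors that occur as arguments. The only \emph{trace} of the empty word is $\vec0$. A vector $\vec v\,'$ is a trace of $\omega\iota$ if, for some trace $\vec v$ of $\omega$,
\begin{itemize}
\item $y+2\leq y'\leq y+H+4$, and
\item each other coordinate of $\vec v\,'$ exceeds the nominal value of the corresponding term of $\iota(\vec v)$ by an amount in $[0,1]$.
\end{itemize}
The shape of the equations gives $y\leq f_n(\vec v)\leq y+H+1$. Hence, if $\vec v$ is a trace of $\omega$, then in a term $(f'\circ f_n)(\iota(\vec v))$ both the inner and the outer call receive a trace of $\omega\iota$. So does the call in $\kw{ask}(\iota(\vec v))$.

\begin{claim}\label{cl:tests}
Let $\vec v$ be a trace of $\omega$, and let $\iota$ be a test performed after $\omega$. The nominal value of $\kw{check}_\iota$ is at most $y$ if $\iota$ is not plausible, and at least $y+H$ if $\iota$ is convincing.
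\end{claim}

\begin{claimproof}
Each instruction increases both $y$ and $z-y$ by an amount in $[1,B-1]$, so at time $t$ both lie in $[t,Bt]$. Put $\alpha_g=u_g-y$ and $\delta_g=y-d_g$. An instruction acts on $(\alpha_g,\delta_g)$ in two stages. First, $\kw{reset}\ g$ replaces this pair with $(z-y,\,y)$, $\kw{inc}\ g$ replaces it with $(p\alpha_g^+,\,\lambda\delta_g)$, and other instructions leave it unchanged. Then $\alpha_g$ decreases and $\delta_g$ increases, each by an amount in $[1,B-1]$. (In particular $\delta_g$ stays non-negative, as the formula for $\kw{inc}\ g$ requires.) By induction on $t$, a counter of value $A$ and age $a$ therefore satisfies
\[
  p^At-Ba\ \leq\ \alpha_g\ \leq\ Bp^At,\qquad\qquad \lambda^At\ \leq\ \delta_g\ \leq\ B\lambda^At+Ba. \tag{3}
\]

For $g\preceq g'$, the nominal value is $y+\max\big({-\delta_{g'}},\ p\alpha_g-(1-p)\delta_{g'}\big)$. If the test is not plausible, then $\alpha_g\leq\delta_{g'}$ by (3), and this value is at most $y$ because $p\leq1/2$. If the test is convincing, then
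\[
  p\alpha_g-(1-p)\delta_{g'}\ \geq\ (p^{A+1}-B\lambda^{A'})\,t-Ba\ \geq\ \tfrac12p^{A+1}t-Ba\ \geq\ Ba\ \geq\ H .
\]

For $\kw{large}\ g$, the nominal value is $y-\delta_g+22B$. If the test is not plausible, this is at most $y$ by (3). Suppose that it is convincing. The increase of $\delta_g$ caused by an instruction is multiplied by $\lambda$ at each later $\kw{inc}\ g$. From the last reset onwards, for each $j$, at most ten instructions are followed by exactly $j$ such increments. Thus $\delta_g\leq B\lambda^At+10B\sum_j\lambda^j\leq21B$, and the value is at least $y+B$.
\end{claimproof}

The next claim is the reason for nesting two calls: its bounds do not depend on the length of the execution.

\begin{claim}\label{cl:bit}
Let $\vec v$ be a trace of $\omega$. If no execution from $n$ is plausible after $\omega$, then $f_n(\vec v)\leq y+1$. If some execution from $n$ is convincing after $\omega$, then $f_n(\vec v)\geq y+H$.
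\end{claim}

\begin{claimproof}
The equation of $\kw{mix}$ involves no other function, and each $T_{f_n}$ has the form $\max(y,\cdot)$. So the maps $f_n$ are the limit of the increasing iteration of their equations, started from $\vec v\mapsto y$, with $\kw{mix}$ fixed at its value. All iterates lie between $y$ and $y+H+1$, so calls receive traces throughout.

We prove the first assertion for all $n,\omega,\vec v$ simultaneously, by induction along this iteration. It holds at the start and passes to limits. For the inductive step, note that $n$ is not accepting, and consider a transition $n\re\iota n'$. If $\iota$ is a test that is not plausible, then $\kw{check}_\iota$ has nominal value at most $y$. Otherwise, no execution from $n'$ is plausible after $\omega\iota$, so the induction hypothesis applies to both calls in $(f_{n'}\circ f_{n'})(\iota(\vec v))$. This term then has value at most $y+5$: the instruction adds $2$, each call adds at most $1$, and the surcharges add at most $1$. Applying $\ominus K$ brings it down to at most $y$. In both cases the transition contributes at most $y$ before surcharges, so the next iterate is at most $y+1$.

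We prove the second assertion by induction on the length of the execution. It is immediate if $n$ is accepting. Otherwise, let $n\re\iota n'$ be the first transition. Then $\kw{check}_\iota$ has value at least $y+H$. Each of the two calls adds at least $H$, so $(f_{n'}\circ f_{n'})(\iota(\vec v))\ominus K$ has value at least $y+2H-\rho K\geq y+H$.
\end{claimproof}

We now prove the first item. Let $t_1$ be a length from which its hypothesis holds. Then $\kw{ask}(\vec v)\leq y+1$ for all traces of words of length at least $t_1$. Indeed, we iterate the equation of $\kw{ask}$ from $\vec v\mapsto y$ and repeat the first computation of Claim~\ref{cl:bit}, choosing in the minimum a bit $b$ for which $P_b$ has no plausible execution. Unfolding the equation $t_1$ times shows that $\kw{ask}(\vec0)$ is finite. By Lemma~\ref{lem:sem}, from the term $\kw{ask}(0,\dots,0)$ Eve can keep all costs below a constant $\Theta$ for the rest of the round.

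Each recursive call of $\kw{refund}$, together with its return, costs at most $1-\rho K\leq-4$. By making a fixed large number of these calls in each round, Eve reaches $\kw{ask}(0,\dots,0)$ at cost at most $-\Theta$. Every completed round then has cost at most $0$, and the costs within rounds are uniformly bounded from above. Hence $\mp\leq c$.

For the second item, we first check that every finite path consistent with $\sigma$ extends to a fresh one. Let Adam choose $y$ whenever he enters $T_{\kw{ask}}$ or some $T_{f_n}$. The strategy $\sigma$ does not recurse forever in $\kw{mix}$ or in $\kw{refund}$, as this would give $\mp=1$. So every new call returns to one of its arguments. By induction on $T$, a play from $(T,s)$ either reaches $0$ or pops the top letter of $s$. It therefore reaches $0$ eventually, and becomes fresh in the next round.

Suppose that every fresh path consistent with $\sigma$ has consistent continuations of arbitrarily large cost. As in~\cite[Claim~3]{Ohl23}, we could then build a consistent play with infinitely many prefixes of cost $\geq0$, contradicting $\mp<c$. So there are a fresh consistent path $\pi$ and $\beta\in\N$ such that all consistent continuations of $\pi$ cost at most $\beta$.

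Let Adam write $t$ instructions after $\pi$, and let $r$ be the number of refutable answers. This continuation costs at least $-\rho Kt$ and ends in a configuration $(T_{\kw{ask}},s)$. The vector $\vec v(s)$ is a trace of the word written, and by Claim~\ref{cl:bit} its coordinate $y$ is at least $Hr$. By Lemma~\ref{lem:sem},
\[
  Hr\ \leq\ \kw{ask}(\vec v(s))\ =\ \En(T_{\kw{ask}},s)\ \leq\ \beta+\rho Kt .
\]
Since $H\geq5\rho K$, we get $r\leq t/5+\beta$.
\end{proof}

\subparagraph*{Exact computation from rough tests}
By (2), tests compare counters only up to a factor $C$. We now use them to compute exactly. Verifiers are written as regular expressions. Put $D=C^3$ and, for $j\in\N$,
\[
  I_j=\big[D^{2^{j+1}+1},\ D^{2^{j+2}-1}\big],\qquad \ell_j=D^{3\cdot2^j}\in I_j .
\]
A counter has \emph{level} $j$ if its value lies in $I_j$. We have $\min I_{j+1}=C^6\max I_j$. So if $g,g'$ have levels $j,j'$ and the test $g\preceq g'$ is plausible, then $j\leq j'$.

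In the following macros, each occurrence uses its own auxiliary counters $h$ and $h'$:
\begin{align*}
  \kw{loop}(g)\{P\}&=\kw{reset}\ h;\ (\kw{inc}\ h;\ P)^+;\ h\preceq g;\ g\preceq h,\\
  \kw{zero}(g)&=\kw{reset}\ g;\ (\kw{inc}\ g)^{\ell_0},\\
  \kw{next}(g)&=\kw{reset}\ h';\ \kw{loop}(g)\{\kw{loop}(g)\{\kw{inc}\ h'\}\};\ \kw{reset}\ g;\ \kw{loop}(h')\{\kw{inc}\ g\},\\
  \kw{copy}(g,g')&=\kw{zero}(g');\ \kw{next}(g')^*;\ g\preceq g';\ g'\preceq g,\\
  \kw{refresh}&=\kw{copy}(x,x');\ \kw{copy}(x',x).
\end{align*}
If $g$ has value $A\geq1$, then a plausible execution of $\kw{loop}(g)$ makes between $A/C$ and $CA$ iterations. A plausible execution of $\kw{next}(g)$ thus produces a value in $[A^2/D,\,DA^2]$, and so it raises the level of $g$ by exactly one. The execution in which each loop runs exactly as many times as the value of its counter takes $\ell_j$ to $\ell_{j+1}$, and all its tests are clear.

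It follows that verifiers simulate nondeterministic counter machines, which are Turing complete~\cite{Min67}. A register is the difference between the levels of two counters $g^+$ and $g^-$, both initialized by $\kw{zero}$. An increment is $\kw{next}(g^+)$. A decrement is $\kw{next}(g^-);\ g^-\preceq g^+$. A successful zero test is $g^+\preceq g^-$. Every plausible execution follows a genuine run of the machine, and every run has an execution whose tests are all clear. A register that is never decremented is simply the level of one counter.

The macro $\kw{refresh}$ corrects errors and keeps $x$ young. We record its two properties.
\begin{itemize}
\item[(R1)] For each initial value $A$ of $x$, all plausible executions of $\kw{refresh}^+$ leave $x$ at one and the same level $j$, and $A\leq C\max I_j$.
\item[(R2)] If $x$ has value $\ell_j$, then $\kw{refresh}$ has an execution of length $O(\ell_j)$ that resets $x$ and brings it back to $\ell_j$. Its tests are clear and involve values at most $\ell_j$. Every counter other than $x$ is reset in it before being tested.
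\end{itemize}
For (R1), the first copy gives $x'$ a level $j$ with $A\leq C\max I_j$ and $\min I_j\leq C\max(A,1)$. The gaps between the intervals leave at most one such $j$, and later copies preserve the level. For (R2), use $j$ exact executions of $\kw{next}$ in each copy. This execution is computable from $j$.

\subparagraph*{Proof of non-computability}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\varepsilon<1$ is rational. Take $J=[-1+\varepsilon/2,\ 1-\varepsilon/2]$. For $b\in\{0,1\}$, let $\kw{enum}_b$ simulate a nondeterministic counter machine whose possible outputs are the elements of $S_b$, the output being the level of a counter $o$. We consider $\mathcal G(P_0,P_1)$ for
\[
  P_b=\kw{refresh}^+;\ \kw{enum}_b;\ x\preceq o;\ o\preceq x .
\]

First let $c=-1+\varepsilon/2$. If $P_b$ has a plausible execution after a word, then the level given by (R1) belongs to $S_b$. As $S_0$ and $S_1$ are disjoint, this happens for at most one $b$. By Lemma~\ref{lem:game}, Eve can ensure $\mp\leq c<-1+\varepsilon$. After adding $1-\varepsilon$ to the weights and clearing denominators, the objective $\mp<-1+\varepsilon$ becomes $W$. So by~\cite{Ohl23} she can ensure it positionally.

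Now let $c=1-\varepsilon/2$, and let $\sigma$ ensure $\mp<1-\varepsilon$. Take $\pi$ and $\beta$ as in Lemma~\ref{lem:game}. Given $i\in\N$, Adam will write after $\pi$ a word of the form
\[
  (\kw{reset}\ x)^{t_0}\ \big(\kw{reset}\ x;\ (\kw{inc}\ x)^{\ell_i};\ \kw{skip}^{\ell_i+1}\big)^k . \tag{4}
\]

\begin{claim}\label{cl:t0}
One can compute $t_0$ from $i$ so that for all $k$, if $i\in S_b$, then the answer $b$ is refutable at every question of (4).
\end{claim}

\begin{claimproof}
At each question, $x$ has value $\ell_i$ and age at most $2\ell_i+2$. Repeat the execution (R2) any number of times. The values and ages in its tests stay below a bound that is computable from $i$ and does not depend on the number of repetitions. We can therefore compute a time $t_0$ from which all these tests are convincing.

If $i\in S_b$, then $\kw{enum}_b;\ x\preceq o;\ o\preceq x$ has an execution with clear tests. We have no computable bound on its length, and we need none. The values and ages in its tests do not depend on how many repetitions precede it, provided there is at least one, while the time grows with each repetition. After enough repetitions these tests are convincing too.
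\end{claimproof}

Choose $k$ so that the number of questions, $r=k(\ell_i+1)$, exceeds $2t_0+10\beta$. The word (4) has length $t_0+2r$, so $\sigma$ gives at most $(t_0+2r)/5+\beta<r/2$ refutable answers. Let $\chi(i)$ be the answer that $\sigma$ gives most often, or $0$ in case of a tie. The map $\chi$ is computable from $\sigma$, since $\pi$ and $\beta$ are finite data. By Claim~\ref{cl:t0}, we have $\chi(i)\neq b$ whenever $i\in S_b$. By (PA1), $\sigma$ has PA degree.
\end{proof}

\subparagraph*{Certificates}
We turn to Theorem~\ref{thm:upper}, and fix an arbitrary pushdown game. A \emph{position} is a triple $(R,q,s)$ with $R\subseteq Q$, $q\in Q$ and $s\in\Gamma^*$. Moves act on $(q,s)$ as before and leave $R$ unchanged. Positions with an empty stack are \emph{terminal}, and one should think of $R$ as the set of states in which Eve may empty the stack. An \emph{atom} is a position with $|s|=1$. There are finitely many atoms.

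For a set $\tau$ of atoms, define $\tau(R,s)\subseteq Q$ by $\tau(R,s)=R$ if $s$ is empty, and
\[
  \tau(R,sa)=\{q\mid(\tau(R,s),q,a)\in\tau\}.
\]
The set $[\tau]=\{(R,q,s)\mid q\in\tau(R,s)\}$ is decidable, its atoms are exactly those of $\tau$, and
\[
  (R,q,ss')\in[\tau]\iff(\tau(R,s),q,s')\in[\tau]. \tag{5}
\]

Let $m\geq1$ and $t\in\N$. A position is \emph{$(\tau,m,t)$-safe} if Eve has a strategy from it such that every consistent finite path $\pi$ lying entirely outside $[\tau]$ ends in a non-terminal position and satisfies
\[
  m\summ(\pi)\leq t-|\pi|, \tag{6}
\]
where $\summ(\pi)$ is the total weight and $|\pi|$ the number of edges. Positions in $[\tau]$ are vacuously safe. We use three simple facts.
\begin{itemize}
\item The last position of such a path $\pi$ is $(\tau,m,t-|\pi|-m\summ(\pi))$-safe.
\item A $(\tau,m,t)$-safe position is $(\tau,m',t')$-safe whenever $m'\geq m$ and $t'\geq m't$.
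\item By K\H onig's lemma, a position is not $(\tau,m,t)$-safe if and only if Adam can force a violation within a bounded number of moves. This is witnessed by a finite tree, so safety is a $\Pi^0_1$ property.
\end{itemize}

A \emph{certificate} consists of $m$, $t$ and a list of distinct atoms $\theta_1,\dots,\theta_k$ such that each $\theta_j$ is $(\tau_{j-1},m,t)$-safe, where $\tau_j=\{\theta_1,\dots,\theta_j\}$. It is \emph{winning} if the list contains $(\emptyset,q_0,\bot)$.

\begin{lemma}\label{lem:eve}
If there is a winning certificate, then every oracle of PA degree computes a positional strategy of Eve ensuring $\mp\leq-1/m$.
\end{lemma}

\begin{proof}
We label configurations with vertices of a well-founded monotone graph, in such a way that each configuration has only finitely many possible labels. This requires a bound on $t$.

\begin{claim}\label{cl:linear}
For all $\tau$ and $m$ there is $t^*$ such that, if $(R,q,s)$ is $(\tau,m,t)$-safe for some $t$, then it is $(\tau,m,t^*|s|)$-safe.
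\end{claim}

\begin{claimproof}
For $R'\subseteq Q$, define safety \emph{up to $R'$} by also allowing the paths $\pi$ to end in terminal positions with a state in $R'$; they must still satisfy (6). There are finitely many pairs of an atom and a set $R'$. So a single $t^*$ works for all the pairs for which some $t$ works.

We argue by induction on the stack. A safe terminal position belongs to $[\tau]$, which settles the base case. Let $(R,q,sa)$ be safe for some $t$, and let $R'$ be the set of all $q'$ such that $(R,q',s)$ is safe for some $t$. By (5) and the first fact above, the atom $(\tau(R,s),q,a)$ is safe up to $R'$, and we may take $t^*$ as its bound. Eve follows the corresponding strategy until the stack is $s$, and then the strategy given by induction. The two bounds add up to $t^*(|s|+1)$.
\end{claimproof}

Fix a $t^*$ that works for $m$ and all of $\tau_0,\dots,\tau_{k-1}$. Well-order the finite multisets over $\{1,\dots,k\}$ by comparing first the multiplicity of $k$, then that of $k-1$, and so on. As in~\cite{Ohl23}, let $U$ be the graph on pairs $(\mu,t)$ of a multiset and a natural number, ordered lexicographically, with
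\[
  (\mu,t)\re w(\mu',t')\quad\iff\quad\mu>\mu'\ \text{ or }\ \big[\mu=\mu'\text{ and }mw\leq t-t'-1\big].
\]
Along an infinite path of $U$, the multiset is eventually constant, and summing the inequalities from then on gives $\mp\leq-1/m$.

Consider a configuration $(q,s)$, a factorization $s=a_1\cdots a_hs'$ and indices $j_1,\dots,j_h,j\in\{1,\dots,k\}$. Put $R_0=\emptyset$, $R_i=\tau_{j_i}(R_{i-1},a_i)$, and let $\mu$ be the multiset $\{j_1,\dots,j_h,j\}$. If $s'$ is non-empty and $(R_h,q,s')$ is $(\tau_{j-1},m,t)$-safe, we call $(\mu,t)$ a \emph{label} of $(q,s)$.

\begin{claim}\label{cl:drop}
If $(R_h,q,s')\in[\tau_{j-1}]$, where $s'$ may be empty, then $(q,s)$ has a label whose multiset is smaller than $\mu$.
\end{claim}

\begin{claimproof}
If $s'=s''a$, then $(\tau_{j-1}(R_h,s''),q,a)$ is an atom $\theta_i$ with $i<j$. Give the index $j-1$ to the letters of $s''$, and use $i$ as the last index. This yields a label in which $j$ is replaced by smaller indices. If $s'$ is empty, then $q\in R_h$. So $h\geq1$, and $(R_{h-1},q,a_h)$ is an atom $\theta_i$ with $i\leq j_h$. This yields a label with multiset $\{j_1,\dots,j_{h-1},i\}$.
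\end{claimproof}

Let $\phi$ be the partial map that sends each configuration having a label to its least label. It has three properties.
\begin{itemize}
\item[(a)] $\phi(q_0,\bot)$ is defined.
\item[(b)] If $\phi(q,s)=(\mu,t)$, then $\mu$ has at most $|s|$ elements and $t\leq t^*|s|$.
\item[(c)] If $\phi(\gamma)$ is defined, then for some edge $\gamma\re w\gamma'$ (if $\gamma$ is Eve's) or for all of them (if it is Adam's), $\phi(\gamma')$ is defined and $\phi(\gamma)\re w\phi(\gamma')$ in $U$.
\end{itemize}
Property (a) holds because the certificate is winning, and (b) follows from Claim~\ref{cl:linear}. For (c), let $(R_h,q,s')$ be a safe position witnessing $\phi(\gamma)=(\mu,t)$. By minimality and Claim~\ref{cl:drop}, it lies outside $[\tau_{j-1}]$. Consider a first move, of weight $w$, consistent with a strategy that makes it safe. If this move enters $[\tau_{j-1}]$, then by Claim~\ref{cl:drop}, $\gamma'$ has a label with a smaller multiset. Otherwise $(\mu,t-mw-1)$ is a label of $\gamma'$. In both cases $\phi(\gamma)\re w\phi(\gamma')$.

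Now consider all partial maps from configurations to $U$ that satisfy (a), (b) and (c). By (b), each configuration has a computable finite set of options, one of which is to be left undefined. Each instance of (a) or (c) is a decidable condition on finitely many configurations. So these maps are the infinite branches of a computable, computably bounded tree, and we have just exhibited one. By (PA2), every oracle of PA degree computes such a map. It then computes a positional strategy, by choosing the first edge given by (c) where the map is defined, and the first edge elsewhere. Every consistent play is mapped to a path of $U$, and so has $\mp\leq-1/m$.
\end{proof}

\begin{lemma}\label{lem:adam}
If there is no winning certificate, then Adam has a computable strategy ensuring $\mp\geq0$.
\end{lemma}

\begin{proof}
Take a certificate with as many atoms as possible, and let $\tau$ be its set of atoms. By assumption, $(\emptyset,q_0,\bot)\notin[\tau]$.

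We first show that no position outside $[\tau]$ is $(\tau,m,t)$-safe, for any $m$ and $t$. Otherwise, take such a position with the shortest possible stack. It is not terminal, so we may write it as $(R,q,sa)$. Under a strategy that makes it safe, the paths lying outside $[\tau]$ only visit safe positions. By minimality, they never bring the stack down to $s$. By (5), the same strategy shows that the atom $(\tau(R,s),q,a)$ is $(\tau,m,t)$-safe, and this atom is not in $\tau$. After enlarging the parameters of the certificate, we can append the atom to it, a contradiction.

Adam plays in stages $m=1,2,\dots$, always staying outside $[\tau]$. If $\pi$ is the path played before stage $m$, he sets $t=(-m\summ(\pi))^+$. The current position is not $(\tau,m,t)$-safe, so exhaustive search finds a finite tree witnessing this, which he follows. The stack never becomes empty, so the resulting path $\pi'$ lies outside $[\tau]$ and violates (6). Thus $\pi'$ is non-empty and $m\summ(\pi\pi')>-|\pi'|$, so the average weight of $\pi\pi'$ exceeds $-1/m$. This ensures $\mp\geq0$. The strategy is computable, since it only needs the finite set $\tau$.
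\end{proof}

The two cases of Theorem~\ref{thm:upper} exclude each other, and the existence of a winning certificate is a $\Sigma^0_2$ property. So Lemmas~\ref{lem:eve} and~\ref{lem:adam} prove Theorem~\ref{thm:upper}.

\subparagraph*{Values}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Let $r$ be the value of a pushdown game with largest weight $w_{\max}$. By Lemmas~\ref{lem:eve} and~\ref{lem:adam}, a rational $c$ satisfies $r<c$ if and only if the game with weights $w-c$, scaled to integers, has a winning certificate. Enumerate all pairs made of a rational $c_i$ and a candidate for such a certificate. Each incorrect candidate is detected after finitely many steps. Let $r_{j,n}$ be the minimum of $w_{\max}$ and of those $c_i$ with $i\leq j$ whose candidate survives $n$ steps. For fixed $j$, the numbers $r_{j,n}$ take finitely many values, and the largest of these tends to $r$ as $j\to\infty$. List the pairs $(j,r_{j,n})$ without repetition. Their second components form a computable sequence with limsup $r$.

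Conversely, let $r=\limsup_nr_n$ be a real number, where $(r_n)$ is a computable sequence of rationals. Multiplying all weights by a positive integer multiplies the value by it, so we may assume that $|r|<1$. Choose $J$ with $r$ in its interior, and truncate each $r_n$ to $J$. Define
\[
  \kappa(c)=\frac{\log p}{\log\lambda}=\frac{\log p}{M\log(1-p)} .
\]
This function is positive, continuous and computable on $J$. It is strictly increasing, because $p$ strictly decreases with $c$. Compute $k_n\in\N$ with $|k_n-n\kappa(r_n)|\leq1$, so that $\limsup_nk_n/n=\kappa(r)$. For a comparison of the values $A=n$ and $A'=k_n$, taking logarithms shows that both plausibility and clarity compare $\kappa(c)n$ with $k_n$, up to an additive constant. Therefore this test is plausible for only finitely many $n$ if $c>r$, and it is clear for infinitely many $n$ if $c<r$.

Let $\kw{guess}$ simulate a counter machine that chooses a number $n$, kept as the level of $o$, and computes $k_n$. It then resets two further counters $g_1,g_2$ and, driven by the simulated machine, performs $\kw{inc}\ g_1$ exactly $n$ times and $\kw{inc}\ g_2$ exactly $k_n$ times. Let both $P_0$ and $P_1$ be
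\begin{align*}
  &\kw{reset}\ x;\ (\kw{inc}\ x)^+;\ \kw{reset}\ g;\ \kw{loop}(x)\{\kw{loop}(x)\{\kw{loop}(x)\{\kw{inc}\ g\}\}\};\ \kw{large}\ g;\\
  &\kw{refresh}^+;\ \kw{guess};\ x\preceq o;\ g_1\preceq g_2 .
\end{align*}
We show that $\mathcal G(P_0,P_1)$ has value $r$.

Let $c\in J$ with $c>r$. Consider a plausible execution after a word of length $t$, and let $A$ be the value it first gives to $x$. The value of $g$ is at most $(CA)^3$, so $\lambda^{(CA)^3}t<22B$. Hence $A$ is bounded below by a function of $t$ that tends to infinity. By (R1), the same holds for the level of $x$ after $\kw{refresh}^+$, and by the test $x\preceq o$, it holds for $n$. For large $t$, this contradicts the plausibility of the last test. So there is no plausible execution after long words, and by Lemma~\ref{lem:game} the value is at most $c$.

Let $c\in J$ with $c<r$. We build a convincing execution after any word of large enough length $t$. Give $x$ the value $\ell_j$, for the least $j$ such that $\ell_j^3\geq\log_2t$. Since $\ell_j=\ell_{j-1}^2$, we have $\ell_j\leq(\log_2t)^{2/3}$. Run the three loops exactly. Then $g$ reaches the value $\ell_j^3$, and from its reset onwards at most nine consecutive instructions differ from $\kw{inc}\ g$. So the test $\kw{large}\ g$, which takes place at a time at most $2t$, is convincing because $\lambda\leq1/4$.

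The comparisons in these loops, and in any number of subsequent repetitions of (R2), are clear. They involve values at most $(\log_2t)^{2/3}$ and ages $O(\log^2t)$, so they are convincing for large $t$. Finally, pick $n\geq j$ for which the last test is clear. As in Claim~\ref{cl:t0}, enough repetitions of (R2) make all the remaining tests convincing. Thus, if Adam only asks questions, all but boundedly many answers are refutable. By Lemma~\ref{lem:game}, no strategy ensures $\mp<c$, so the value is at least $c$.

For fixed $J$, this game is computable from a program for $(r_n)$. Take $J=[-3/4,3/4]$ and, given a Turing machine, put $r_n=1/2$ if it prints a symbol at step $n$, and $r_n=-1/2$ otherwise. Then Eve wins $W$ if and only if the machine prints finitely often, which is a $\Sigma^0_2$-complete property. Together with Theorem~\ref{thm:upper}, this proves $\Sigma^0_2$-completeness.
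\end{proof}

\begin{remark}
Exchanging the players and negating the weights in Theorem~\ref{thm:upper} gives the following: whenever Eve can ensure $\liminf_n\frac1n\sum_{i<n}w_i\leq0$ in a pushdown game, she can do so with a computable strategy. This variant of the objective is not positional over infinite graphs~\cite{Ohl23}. So of the two dual variants, the non-positional one can always be implemented on pushdown graphs, and the positional one sometimes cannot.
\end{remark}

\end{document}
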